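\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Osc}{\operatorname{Osc}}
\newcommand{\cP}{\mathcal P}

\begin{document}

\title{\bf Weak Poincar\'e Inequalities for Convolutions\\ without Drift Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove an explicit weak Poincar\'e inequality for $\mu*\nu$ on $\R^d$, where the density of $\mu$ is bounded below by a regular radial function $e^{-V(|x|)}$ and $\nu$ is an arbitrary probability measure. Only a bound on the tail of $\nu$ enters the rate. If the density is comparable to $e^{-V(|x|)}$ and $V'$ is bounded, the rate is the best possible, up to constants, over all $\nu$ obeying the tail bound. The same holds for unbounded $V'$ when the tail bound is at most $1/2$. In the examples the optimal rate takes different forms for $d=1$, $d=2$ and $d\ge3$.

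\medskip\noindent{\it Key words and phrases.} Weak Poincar\'e inequality, convolution, Hardy inequality, capacity.
\end{abstract}

\section{Introduction}

The speed at which a reversible diffusion approaches equilibrium is encoded in functional inequalities for its invariant measure. A spectral gap gives exponential convergence. Heavy tails, or deep wells far from the origin, destroy the gap, and its role is then taken by the weak Poincar\'e inequality of R\"ockner and Wang \cite{RW}.

Such inequalities are usually checked by inspecting the drift. This is awkward for a convolution $\mu*\nu$, whose drift is implicit and may change direction infinitely often, however regular $\mu$ is. For Poincar\'e and log-Sobolev inequalities, convolutions and mixtures are treated in \cite{BGMZ,CM,CCN,WW}. We are concerned with the weak inequality.

For a probability measure $\pi$ on $\R^d$ and $s>0$, let $\alpha_\pi(s)\in[0,\infty]$ be the least constant such that
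\begin{equation}\label{wpi}
\Var_\pi(f)\le \alpha_\pi(s)\,\pi(|\nabla f|^2)+s\Osc(f)^2,\qquad f\in C_b^1(\R^d),
\end{equation}
where $\Osc(f)=\sup f-\inf f$. The function $\alpha_\pi$ is non-increasing. If $\pi$ has a density, \eqref{wpi} extends to bounded Lipschitz functions by mollification. Barthe, Cattiaux and Roberto \cite{BCR} described $\alpha_\pi$ by capacities, which gives an explicit criterion on the line. Rates for the standard heavy-tailed laws on $\R^d$ can be found in \cite{CGGR}.

The closest earlier work is that of Cheng and Zhang. Their main result on convolutions, \cite[Theorem 3.1]{CZ}, bounds $\alpha_{\mu*\nu}$ under either of two drift conditions on $\mu*\nu$. Each condition forbids local maxima of the density outside a ball. Their comparison result \cite[Theorem 3.3]{CZ} moves the condition to a radial envelope, at the price of the oscillation of the density on spheres. Cattiaux, Cordero-Encinar and Guillin \cite[Section 2]{CCG} recently reviewed this work together with two general bounds. The first is $\alpha_{\mu*\nu}(2s)\le\alpha_\mu(s)+\alpha_\nu(s)$, which is void for small $s$ when the support of $\nu$ has separated pieces. The second is the bound of \cite{RW} through the oscillation of the potential on a large ball. Qin \cite{Qin} obtains weak inequalities for Markov chains with mixture targets, given such an inequality for an auxiliary chain on the mixing space.

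We remove the drift condition. If $\mu$ has a regular radial lower bound, we estimate $\alpha_{\mu*\nu}$ for every $\nu$, in terms of $\alpha_\mu$ and an explicit function of the tail of $\nu$. Under the two-sided assumption stated in the abstract, no better estimate can be deduced from that tail. For instance, let $\mu$ have density comparable to $(1+|x|)^{-d-p}$ with $p>0$, and let $q>0$. The supremum of $\alpha_{\mu*\nu}(s)$ over all $\nu$ satisfying $\nu(|z|\ge R)\le R^{-q}$ for all $R>0$ has, as $s\to0$, the exact order
\begin{equation}\label{cauchy}
s^{-2/p}+
\begin{cases}
s^{1-\frac{p+2}{q}},& d=1,\\
s^{1-\frac{p+2}{q}}\log(1/s),& d=2,\\
s^{\frac{p+2}{p+d}-\frac{p+2}{q}},& d\ge3.
\end{cases}
\end{equation}
The bound of \cite{RW} gives only $s^{-(d+p+2)/\min(p,q)}$ here. When $d\ge3$, formula \eqref{cauchy} shows that a perturbation with strictly lighter tails than $\mu$ can worsen the exponent. Our constants depend on $d$, and optimality refers to the tail class: a particular $\nu$ may do better.

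The proof separates the variance within each translate of $\mu$ from the differences between local means, as is customary for mixtures \cite{CM,MS}. We pass from a weighted inequality to a weak one as in \cite{CGGR}, and our lower bounds follow the measure--capacity viewpoint of \cite{BCR}. Rare distant atoms were used by Block, Jia, Polyanskiy and Rakhlin \cite{BJPR} to disprove log-Sobolev inequalities for Gaussian convolutions. There are two new ingredients. One is a two-sided estimate for the capacity of a light distant component, uniform in its mass and position. The other is a way of summing over all components without loss.

Section 2 contains these two ingredients, in the form of a Hardy inequality. Section 3 derives the upper and lower bounds for convolutions, and Section 4 computes examples.

\section{A Hardy inequality for measures with a given tail}

\subsection{Main results}

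We call $W\in C^1([0,\infty))$ a \emph{profile} if, for some $K\ge1$ and all $r,r'\ge0$,
\begin{equation}\label{profile}
(1+r)W'(r)\ge d,\qquad W'(r')\le KW'(r)\quad\text{whenever }\ \frac12\le\frac{1+r'}{1+r}\le2 .
\end{equation}
A function with these properties on $[r_0,\infty)$ extends to a profile, by keeping $(1+r)W'(r)$ constant on $[0,r_0]$. Thus, for every $p>0$, each of
\[
(d+p)\log(1+r),\qquad d\log(1+r)+p\log\log(e+r),\qquad r^p
\]
agrees with a profile for large $r$.

Fix profiles $V,U$ and a number $R_0\ge2$ such that
\begin{equation}\label{pair}
U(R/3)\le V(2R/3),\qquad R\ge R_0 .
\end{equation}
The main case is $U=V$, $R_0=2$. In this section the constants in $\lesssim$ and $\asymp$ depend only on $d,V,U,R_0$, unless stated otherwise.

For $R\ge R_0$ and $1\le\rho\le2R/3$, put $k=\min\{V'(\rho),U'(R)\}$ and
\begin{equation}\label{tau}
M(R,\rho)=e^{V(\rho)-U(R-\rho)},\qquad
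\tau(R,\rho)=e^{V(\rho)}(1+k\rho)^{\frac{d-1}2}\int_\rho^{\rho+1/k}u^{1-d}\dd u .
\end{equation}
If $|z|=R$, the bump $Me^{-V(|x-z|)}$ meets the background $e^{-U(|x|)}$ at the point of the segment $[0,z]$ at distance $\rho$ from $z$. It will turn out that $M/\tau$ is the order of the capacity of this bump. Evaluating the integral gives
\begin{equation}\label{orders}
e^{-V(\rho)}\tau(R,\rho)\asymp
\begin{cases}
k^{-1}(k/\rho)^{(d-1)/2},& k\rho\ge1/2\ \text{ or }\ d=1,\\
\log\big(1/(k\rho)\big),& k\rho<1/2,\ d=2,\\
\rho^{2-d},& k\rho<1/2,\ d\ge3.
\end{cases}
\end{equation}

A \emph{tail function} is a non-increasing $T:(0,\infty)\to[0,1]$ that tends to $0$ at infinity. A measure $\lambda$ \emph{has tail at most $T$} if $\lambda(|z|\ge R)\le T(R)$ for all $R>0$. Define
\[
\rho_T(R)=\min\{\rho\in[1,2R/3]:\ M(R,\rho)\ge T(R)\},\qquad R\ge R_0 .
\]
The minimum exists by \eqref{pair}. With the convention $\sup\emptyset=0$, let
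\begin{equation}\label{AT}
\Theta_T(N)=1+\sup_{R_0\le R\le N}\tau(R,\rho_T(R)),\qquad
A_T(s)=1+\sup_{R\ge R_0:\ T(R)\ge s}\tau(R,\rho_T(R)).
\end{equation}
Both are finite. We write $\bar f(z)$ for the Lebesgue mean of $f$ over the ball $B(z,1)$.

\begin{theorem}\label{hardy}
Let $\lambda$ be a measure on $\R^d$ with mass at most $1$ and tail at most $T$. Then for all $f\in C_b^1(\R^d)$,
\[
\int\frac{(\bar f(z)-\bar f(0))^2}{\Theta_T(|z|)}\,\lambda(\mathrm dz)
\lesssim\int|\nabla f(x)|^2\Big(e^{-U(|x|)}+\int e^{-V(|x-z|)}\lambda(\mathrm dz)\Big)\dd x .
\]
\end{theorem}

The next result shows that $\tau$ cannot be decreased.

\begin{theorem}\label{test}
Let $|z|=R\ge R_0$ and $1\le\rho\le2R/3$. There is a Lipschitz function $f:\R^d\to[0,1]$, equal to $1$ on $B(z,1/2)$ and to $0$ on $B(0,R/8)$, such that
\begin{equation}\label{energy}
\int|\nabla f(x)|^2\Big(e^{-U(|x|)}+M(R,\rho)e^{-V(|x-z|)}\Big)\dd x\lesssim\frac{M(R,\rho)}{\tau(R,\rho)} .
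\end{equation}
If $k\rho<1/2$, then $f$ vanishes outside $B(z,\rho+R/8)$.
\end{theorem}

\subsection{Proofs}

We begin with some calculus for profiles. By \eqref{profile}, $1/W'(r)\le1+r$, and $W'(r')\asymp W'(r)$ whenever $1+r'\asymp1+r$. We use these two facts freely.

\begin{lemma}\label{calc}
Let $W$ be a profile and $r,r'\ge0$. The following hold, with constants depending on $d,K$ and, in {\rm(i)}, on $c>0$.
\begin{itemize}
\item[\rm(i)] If $|r'-r|\le c/W'(r)$ and $1+r\le c(1+r')$, then $W'(r')\asymp W'(r)$ and $|W(r')-W(r)|\lesssim1$. If $|W(r')-W(r)|\le c$, then $1+r'\asymp1+r$.
\item[\rm(ii)] $\displaystyle\int_0^r(1+u)^{1-d}e^{W(u)}\dd u\lesssim(1+r)^{1-d}e^{W(r)}/W'(r)$.
\item[\rm(iii)] $\displaystyle\int_r^\infty W'(u)^2(1+u)^{d-1}e^{-W(u)}\dd u\lesssim W'(r)(1+r)^{d-1}e^{-W(r)}$.
\item[\rm(iv)] If $d\ge2$ and $R\ge\max(r,1)$, then
\[
\int_0^\infty\big[h(1+h/R)\big]^{\frac{d-3}2}e^{-W(r+h)}\dd h\lesssim W'(r)^{-\frac{d-1}2}e^{-W(r)} .
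\]
\end{itemize}
\end{lemma}

\begin{proof}
In the first part of (i), $1+u\asymp1+r$ for all $u$ between $r$ and $r'$, so $W'(u)\asymp W'(r)$ there. The second part follows by integrating $W'(u)\ge d/(1+u)$.

The function $(1+u)^{1-d}e^{(1-1/d)W(u)}$ is non-decreasing. So (ii) and (iii) reduce to
\begin{equation}\label{red}
\int_0^re^{-(W(r)-W(u))/d}\dd u\lesssim\frac1{W'(r)},\qquad
\int_r^\infty W'(u)^2e^{-(W(u)-W(r))/d}\dd u\lesssim W'(r).
\end{equation}
Integrating $W'$ over the right half of an interval $[r_1,r_2]$ gives
\begin{equation}\label{half}
W(r_2)-W(r_1)\ge W'(r_2)(r_2-r_1)/(2K).
\end{equation}
This proves the first bound in \eqref{red}. For $u\ge r$ we have
\[
W'(u)\le2KW'(r)\big(1+W(u)-W(r)\big).
\]
Indeed, this follows from \eqref{profile} if $u-r\le1+r$, and from \eqref{half} if $u-r\ge1+r\ge1/W'(r)$. Apply it to one factor $W'(u)$ and substitute $t=W(u)-W(r)$ to obtain the second bound.

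For (iv), put $n=1+r\le2R$. If $h\le n$, then $1\le1+h/R\le3$ and $W(r+h)-W(r)\ge hW'(r)/K$. This range therefore gives a Gamma integral of the required size. If $h\ge n$, then
\[
[h(1+h/R)]^{\frac{d-3}2}\lesssim n^{\frac{d-3}2}(h/n)^{d-2},\qquad
W(r+h)-W(r)\ge\frac{nW'(r)}K+d\log\frac h{2n}.
\]
This range contributes at most a constant times $n^{(d-1)/2}e^{-nW'(r)/K}e^{-W(r)}$, which is again of the required size.
\end{proof}

Let $S$ be the unit sphere with surface measure $\mathrm d\omega$ (counting measure if $d=1$). We need two classical inequalities. The Poincar\'e and trace inequalities on a ball give
\begin{equation}\label{local}
\int_S(f(z+r\omega)-\bar f(z))^2\dd\omega+\int_{B(z,r)}(f-\bar f(z))^2\dd x
\le C_{d,r}\int_{B(z,\max(r,1))}|\nabla f|^2\dd x .
\end{equation}
Muckenhoupt's inequality \cite{Mu} states that, for weights $w_1\ge0$, $w_2>0$ and $y\in C^1$ with $y(R_1)=0$,
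\begin{equation}\label{muck}
\int_{R_1}^\infty y^2w_1\le4\sup_{r>R_1}\Big(\int_{R_1}^r\frac1{w_2}\int_r^\infty w_1\Big)\int_{R_1}^\infty (y')^2w_2 .
\end{equation}

\begin{lemma}\label{ray}
Let $w>0$ be continuous on $\R^d$, let $R_1>0$, and let $\phi\ge0$ be measurable on $[0,\infty)$. Suppose that $\phi\le D$ on $[0,R_1+1]$ and
\[
\int_{R_1}^r\frac{\mathrm du}{u^{d-1}w(u\omega)}\int_r^\infty\phi(u)u^{d-1}w(u\omega)\dd u\le D,\qquad r>R_1,\ \omega\in S .
\]
Then, with $C$ depending only on $d,R_1,w$,
\[
\int(f-\bar f(0))^2\phi(|x|)\,w\dd x\le CD\int|\nabla f|^2w\dd x,\qquad f\in C_b^1(\R^d).
\]
\end{lemma}

\begin{proof}
Apply \eqref{muck} to $u\mapsto f(u\omega)-f(R_1\omega)$ and integrate over $\omega$. The hypothesis at $r=R_1+1$ and the bound on $\phi$ give $\int_{R_1}^\infty\phi(u)u^{d-1}w(u\omega)\dd u\le CD$. Hence the terms that remain are at most $CD$ times the left side of \eqref{local} with $z=0$, $r=R_1$.
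\end{proof}

For $g\in C_b^1(\R^d)$ set
\[
G_g(x)=\big(|\nabla g(x)|^2+U'(|x|)^2g(x)^2\big)e^{-U(|x|)} .
\]
By Lemma \ref{calc}(ii) and (iii), Lemma \ref{ray} applies with $w=e^{-U(|\cdot|)}$, $\phi=(U')^2$ and $R_1=1$. Thus
\begin{equation}\label{back}
\int G_g\dd x\lesssim\int|\nabla g|^2e^{-U(|x|)}\dd x\qquad\text{if }\bar g(0)=0 .
\end{equation}

The next lemma is the main estimate. It uses the background only on one thin shell, and this is what makes the summation over $z$ possible.

\begin{lemma}\label{cone}
There is a constant $C_1\lesssim1$ with the following property. Let $|z|=R\ge R_0$, $1\le\rho\le2R/3$ and $\Sigma=\{x:|U(|x|)-U(R-\rho)|\le C_1\}$. Then for $g\in C_b^1(\R^d)$,
\[
\frac{\bar g(z)^2}{\tau(R,\rho)}\lesssim\int|\nabla g|^2e^{-V(|x-z|)}\dd x+\frac1{M(R,\rho)}\int_\Sigma G_g\dd x .
\]
\end{lemma}

\begin{proof}
Write $a=V'(\rho)$, $b=U'(R)$, $\sigma=R-\rho$ and $J=\int_\rho^{\rho+1/k}u^{1-d}\dd u$. Since $\sigma\ge R/3$, we have $U'(\sigma)\asymp b$. Put
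\[
\delta=\frac\rho{8(1+k\rho)}\le\min\Big\{\frac\rho8,\frac1{8k}\Big\},\qquad
\Omega=\Big\{\omega\in S:\ \Big|\omega+\frac zR\Big|^2\le\frac1{18(1+k\rho)}\Big\}.
\]
Then $|\Omega|\asymp(1+k\rho)^{-(d-1)/2}$, so $\tau\asymp e^{V(\rho)}J/|\Omega|$.

Fix $\omega\in\Omega$ and let $v(u)=|z+u\omega|$. We have $v(u)^2=(R-u)^2+Ru|\omega+z/R|^2$. For $0\le u\le9\rho/8$ we also have $R-u\ge R/4$, and therefore
\begin{equation}\label{vu}
R-u\le v(u)\le R-u+2u|\omega+z/R|^2\le R-u+\delta .
\end{equation}
We choose a point $u_*$ on the ray at which to pass from the bump to the background. If $b\le a$, take $u_*=\rho$. If $b>a$, take $u_*\in[\rho,\rho+\delta]$ with $v(u_*)=\sigma$; it exists because $v(\rho)\ge\sigma\ge v(\rho+\delta)$ by \eqref{vu}. In both cases
\[
\rho\le u_*\le\rho+\frac1{8a},\qquad \sigma\le v(u_*)\le\sigma+\frac1{8b}.
\]
Since $1/a\le\min(1/k,2\rho)$, we have $J\ge(3\rho)^{1-d}/a$. Lemma \ref{calc}(i) and (ii) now give
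\begin{equation}\label{first}
1+\int_1^{u_*}u^{1-d}e^{V(u)}\dd u\lesssim\int_0^{u_*}(1+u)^{1-d}e^{V(u)}\dd u
\lesssim\frac{\rho^{1-d}e^{V(\rho)}}a\lesssim e^{V(\rho)}J .
\end{equation}

Let $\ell=1/(16b)\le R/8$ and $I=[u_*,u_*+\ell]$. As $u_*\ge\rho$ and $\ell\le1/k$, we have $\int_Iu^{1-d}\dd u\le J$. On $I$ we have $|v(u)-\sigma|\le1/b$ and $v(u)\ge R/6$. By Lemma \ref{calc}(i), for a suitable $C_1$,
\begin{equation}\label{inshell}
U'(v(u))\asymp b\quad\text{and}\quad z+u\omega\in\Sigma,\qquad u\in I .
\end{equation}

The function $y(u)=g(z+u\omega)$ satisfies
\[
|y(1)|\le\int_1^{u_*}|y'|\dd u+\int_I\big(|y'|+\ell^{-1}|y|\big)\dd u .
\]
By Cauchy--Schwarz, \eqref{first}, \eqref{inshell} and the identity $e^{U(\sigma)}=e^{V(\rho)}/M$,
\begin{align*}
y(1)^2&\lesssim e^{V(\rho)}J\int_1^{u_*}(y')^2e^{-V(u)}u^{d-1}\dd u+J\int_I\big((y')^2+b^2y^2\big)u^{d-1}\dd u\\
&\lesssim e^{V(\rho)}J\int_0^\infty\Big(|\nabla g(z+u\omega)|^2e^{-V(u)}+\frac{(G_g1_\Sigma)(z+u\omega)}M\Big)u^{d-1}\dd u .
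\end{align*}
Averaging over $\Omega$ gives the asserted bound with $|\Omega|^{-1}\int_\Omega g(z+\omega)^2\dd\omega$ in place of $\bar g(z)^2$. Finally, by \eqref{local},
\[
\frac1{|\Omega|}\int_\Omega(g(z+\omega)-\bar g(z))^2\dd\omega\lesssim\frac1{|\Omega|}\int|\nabla g|^2e^{-V(|x-z|)}\dd x,
\]
and $1/|\Omega|\lesssim\tau$ by \eqref{first}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hardy}]
Let $g=f-\bar f(0)$. For $|z|<R_0$ we have $\bar g(z)^2\lesssim\int G_g\dd x$, so these points are covered by \eqref{back}.

For the other points we first make $\rho_T$ monotone on each block $I_j=[2^jR_0,2^{j+1}R_0)$, $j\ge0$. For $R\in I_j$ set
\[
\rho^*(R)=\sup\{\rho_T(r):r\in I_j,\ r\le R\}\in[1,2R/3],\qquad m(R)=M(R,\rho^*(R)).
\]
Since $M$ increases in $\rho$, we have $m(R)\ge T(R)$.

Changing $k$ by a bounded factor in \eqref{tau} changes $\tau$ by a bounded factor, because $t\mapsto\int_\rho^{\rho+t}u^{1-d}\dd u$ is increasing and concave and vanishes at $0$. For $r\le R$ in $I_j$ we have $U'(r)\asymp U'(R)$, so
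\[
\tau(R,\rho_T(r))\asymp\tau(r,\rho_T(r))\le\Theta_T(R).
\]
By continuity in $\rho$, it follows that $\tau(R,\rho^*(R))\lesssim\Theta_T(R)$.

Apply Lemma \ref{cone} with $\rho=\rho^*(|z|)$ and integrate in $z$. This gives
\[
\int_{|z|\ge R_0}\frac{\bar g(z)^2}{\Theta_T(|z|)}\lambda(\mathrm dz)
\lesssim\iint|\nabla f(x)|^2e^{-V(|x-z|)}\lambda(\mathrm dz)\dd x
+\int G_g(x)\int_{|z|\in E_x}\frac{\lambda(\mathrm dz)}{m(|z|)}\dd x,
\]
where $E_x=\{R\ge R_0:|U(|x|)-U(R-\rho^*(R))|\le C_1\}$. By \eqref{back}, it remains to bound the last inner integral uniformly in $x$.

By Lemma \ref{calc}(i), $R\asymp1+|x|$ for $R\in E_x$. So $E_x$ meets a bounded number of blocks. Let $r\le R$ both lie in $E_x\cap I_j$. Then $V(\rho^*(R))\ge V(\rho^*(r))$, while $U(R-\rho^*(R))$ and $U(r-\rho^*(r))$ differ by at most $2C_1$. Hence $m(R)\ge e^{-2C_1}m(r)$, and
\[
\int_{|z|\in E_x\cap I_j,\ |z|\ge r}\frac{\lambda(\mathrm dz)}{m(|z|)}\le e^{2C_1}\frac{T(r)}{m(r)}\le e^{2C_1}.
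\]
Take $r=\min(E_x\cap I_j)$ if the minimum exists, and otherwise let $r$ decrease to the infimum. Summing over the blocks that meet $E_x$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{test}]
Keep the notation $a,b,\sigma,J$ of Lemma \ref{cone}, and now put $\ell=1/(16k)\le R/8$.

\emph{Case $k\rho<1/2$.} Here $k=b$, because $a\rho\ge\rho/(1+\rho)\ge1/2$. Let $J_\ell=\int_\rho^{\rho+\ell}u^{1-d}\dd u\ge J/16$ and
\[
f(x)=J_\ell^{-1}\int_\rho^{\rho+\ell}1_{\{u\ge|x-z|\}}u^{1-d}\dd u .
\]
This function takes the required values. On the annulus $\rho\le|x-z|\le\rho+\ell$ we have $|x|\ge\sigma-\ell\ge R/6$. There the weight in \eqref{energy} is $\lesssim e^{-U(\sigma)}$, by Lemma \ref{calc}(i). Since $\int|\nabla f|^2\dd x=|S|/J_\ell$, the energy is $\lesssim e^{-U(\sigma)}/J\asymp M/\tau$.

\emph{Case $k\rho\ge1/2$.} Now $\ell\le\rho/8$. Let $I=[\rho,\rho+\ell]$ if $k=b$, and $I=[\rho-\ell,\rho]$ otherwise. For $\xi\in I$ we have $\xi\asymp\rho$ and $R/4\le R-\xi\le R$. Moreover,
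\begin{equation}\label{onI}
V'(\xi)\gtrsim k,\qquad U'(R-\xi)\gtrsim k,\qquad Me^{-V(\xi)}+e^{-U(R-\xi)}\lesssim e^{-U(\sigma)} .
\end{equation}
In the last bound one term is controlled by monotonicity and the other by Lemma \ref{calc}(i); this is the reason for the choice of $I$.

Put $u=|x-z|$ and $v=|x|$, and use the spheroidal coordinates
\[
\xi=\tfrac12(u-v+R)\in[0,R],\qquad h=\tfrac12(u+v-R)\ge0 .
\]
Thus $u=\xi+h$ and $v=R-\xi+h$. Let $f=F(\xi)$, where $F$ is continuous, equals $1$ to the left of $I$, equals $0$ to the right of $I$, and is affine on $I$. Since $\xi\le u$ and $R-\xi\le v$, we have $f=1$ on $B(z,7\rho/8)$ and $f=0$ on $B(0,R/4)$. By \eqref{orders}, it suffices to show that the energy is
\begin{equation}\label{goal}
\lesssim k\,(\rho/k)^{(d-1)/2}e^{-U(\sigma)} .
\end{equation}

If $d=1$, then $\nabla\xi$ vanishes off the segment $[0,z]$. On the segment, $h=0$ and $|\nabla\xi|=1$, so \eqref{goal} follows from \eqref{onI}.

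Let $d\ge2$ and let $t$ be the distance from $x$ to the line $\R z$. Heron's formula and the law of cosines give
\[
t^2=\frac{4\xi(R-\xi)h(R+h)}{R^2},\qquad|\nabla\xi|^2=\frac{\xi(R-\xi)}{uv}.
\]
In a half-plane bounded by that line, the map $x\mapsto(u,v)$ has Jacobian $Rt/(uv)$. After integration over rotations about the line, the volume element is thus $c_d\,t^{d-3}(uv/R)\dd\xi\dd h$. So the energy is a dimensional constant times
\[
\frac1{\ell^2}\int_I\Big(\frac{\xi(R-\xi)}R\Big)^{\frac{d-1}2}\int_0^\infty[h(1+h/R)]^{\frac{d-3}2}
\Big(e^{-U(R-\xi+h)}+Me^{-V(\xi+h)}\Big)\dd h\dd\xi .
\]
By Lemma \ref{calc}(iv) and \eqref{onI}, the inner integral is $\lesssim k^{-(d-1)/2}e^{-U(\sigma)}$. This yields \eqref{goal}.
\end{proof}

\section{Application to convolutions}

\subsection{Main results}

Let $V,U,R_0$ be as in \eqref{pair}, let $T$ be a tail function, and let $A_T$ be given by \eqref{AT}.

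\begin{theorem}\label{upper}
Let $\mu,\nu$ be probability measures on $\R^d$ such that, for some $c_0>0$,
\begin{equation}\label{minor}
\mu(\mathrm dx)\ge c_0e^{-V(|x|)}\dd x,\qquad(\mu*\nu)(\mathrm dx)\ge c_0e^{-U(|x|)}\dd x .
\end{equation}
\begin{itemize}
\item[\rm(a)] If $\nu$ has tail at most $T$, then
\[
\alpha_{\mu*\nu}(Cs)\le C\big[\alpha_\mu(s)+A_T(s)\big],\qquad s>0,
\]
where $C$ depends only on $d,V,U,R_0,c_0$.
\item[\rm(b)] Let $\nu=(1-\varepsilon)\nu_0+\varepsilon\nu_1$, where $\nu_0,\nu_1$ are probability measures, $\varepsilon\in[0,1]$, and $\varepsilon\nu_1$ has tail at most $T$. Then
\[
\alpha_{\mu*\nu}(Cs)\le C\big[\alpha_{\mu*\nu_0}(s)+\alpha_\mu(s)+A_T(s)\big],\qquad s>0,
\]
where $C$ depends also on $\nu_0$.
\end{itemize}
\end{theorem}

\begin{remark}\label{free}
The second condition in \eqref{minor} does not restrict $\nu$. Choose $L\ge0$ with $\nu(|z|\le L)\ge1/2$. The first condition then gives $\mu*\nu\ge\frac12c_0e^{-V(|x|+L)}\dd x$. After decreasing $c_0$, we may therefore take $U=V$ if $V'$ is bounded or $L=0$. In all cases we may take
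\[
U(r)=V(r+L)+d\log\frac{1+r}{1+r+L},\qquad R_0=\max(2,3L).
\]
This is a profile, since $U'(r)\ge d/(1+r)$ and $V'(r+L)\le U'(r)\le(2+L)V'(r+L)$.
\end{remark}

Let $\cP_T$ be the set of probability measures with tail at most $T$. Our second result identifies the worst rate in this class.

\begin{theorem}\label{sharp}
Let $\mu$ be a probability measure whose density lies between two positive multiples of $e^{-V(|x|)}$, where $V$ is a profile. Let $L\ge0$ be such that $T\le1/2$ on $(L,\infty)$. If $V'$ is unbounded, assume that $L=0$. Take $U=V$, $R_0=2$, and put $\Gamma=\alpha_\mu+A_T$.
\begin{itemize}
\item[\rm(a)] There is a constant $C$, depending only on $d,\mu,V,L$, such that
\[
C^{-1}\Gamma(Cs)\le\sup_{\nu\in\cP_T}\alpha_{\mu*\nu}(s)\le C\,\Gamma(s/C),\qquad0<s\le1/C .
\]
For the lower bound it suffices to use $\delta_0$ and the measures $(1-T(|z|))\delta_0+T(|z|)\delta_z$, $z\ne0$.
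\item[\rm(b)] If $V'(r)\to0$ as $r\to\infty$, there are a single $\nu\in\cP_T$, a constant $c>0$ and a sequence $s_n\to0$ such that $\alpha_{\mu*\nu}(cs_n)\ge c\,\Gamma(s_n)$ for all $n$.
\end{itemize}
\end{theorem}

When drift information is available for a part $\nu_0$ of $\nu$, Theorem \ref{upper}(b) allows us to keep it. Either part of \cite[Theorem 3.1]{CZ} can be used to bound $\alpha_{\mu*\nu_0}$. One can also use the following routine consequence of \eqref{muck}, in which the drift may have either sign.

\begin{proposition}\label{drift}
Let $\pi$ be a probability measure with a positive $C^1$ density $w$. Suppose that $\langle\nabla\log w(x),x\rangle\le-|x|\psi(|x|)$ for $|x|\ge R_1>0$, with $\psi$ continuous. Put $\Psi(r)=\int_{R_1}^r\psi$ and
\[
D_\psi(N)=1+\sup_{R_1\le r\le N}\int_{R_1}^ru^{1-d}e^{\Psi(u)}\dd u\int_r^Nu^{d-1}e^{-\Psi(u)}\dd u,\qquad N\ge R_1 .
\]
Then $\alpha_\pi(s)\le CD_\psi(N)$ whenever $\pi(|x|>N)\le s$, with $C=C(d,R_1,w)$. If $\psi>0$ and $\gamma\in(0,1)$, then $D_\psi(N)\le1+1/\theta(N)$, where
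\[
\theta(N)=\inf_{R_1\le r\le N}\frac{(1-\gamma)\psi(r)r^{1-d}e^{\gamma\Psi(r)}}{Y(r)},\qquad
Y(r)=1+\int_{R_1}^ru^{1-d}e^{\gamma\Psi(u)}\dd u .
\]
\end{proposition}

The rate in \cite[Theorem 3.1(a)]{CZ} is a multiple of $1/\theta(N)$, where $(\mu+\nu)(|x|\ge N/2)\le s$. Such an $N$ satisfies $(\mu*\nu)(|x|>N)\le s$, so Proposition \ref{drift} contains that result.

\subsection{Proofs}

From now on, implicit constants may also depend on the data allowed in the statement being proved.

\begin{proof}[Proof of Theorem \ref{upper}]
If a probability measure $\eta$ dominates $c\dd x$ on $B(z,1)$, then Jensen's inequality gives
\begin{equation}\label{anchor}
\eta\big((f-\bar f(z))^2\big)=\Var_\eta(f)+(\bar f(z)-\eta(f))^2\le\Big(1+\frac1{c|B(0,1)|}\Big)\Var_\eta(f).
\end{equation}
Let $\pi=\mu*\nu$ and $g=f-\bar f(0)$, and let $\mu_z$ be the translate of $\mu$ by $z$. Put $\lambda=\nu$ in case (a) and $\lambda=\varepsilon\nu_1$ in case (b). Then
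\[
(\mu*\lambda)(g^2)\le2\int\mu_z\big((f-\bar f(z))^2\big)\lambda(\mathrm dz)+2\int\bar g(z)^2\lambda(\mathrm dz).
\]
By \eqref{anchor} and translation invariance of \eqref{wpi}, the first term is
\[
\lesssim\alpha_\mu(s)\pi(|\nabla f|^2)+s\Osc(f)^2 .
\]

In the second term $z=0$ contributes nothing. The set $\{R>0:T(R)<s\}$ is a half-line, and $\lambda(|z|\ge R)<s$ for each $R$ in it. Hence $\lambda(z\neq0,\ T(|z|)<s)\le s$, and on this set we use $|\bar g|\le\Osc(f)$. Where $T(|z|)\ge s$, we have $\Theta_T(|z|)\le A_T(s)$. Theorem \ref{hardy} and \eqref{minor} therefore give
\[
\int\bar g(z)^2\lambda(\mathrm dz)\lesssim A_T(s)\pi(|\nabla f|^2)+s\Osc(f)^2 .
\]
Since $\Var_\pi(f)\le\pi(g^2)$, part (a) follows.

In case (b), $\pi(g^2)$ has the further term $(1-\varepsilon)(\mu*\nu_0)(g^2)$. The measure $\mu*\nu_0$ dominates a positive multiple of $\mathrm dx$ on $B(0,1)$. By \eqref{anchor}, this term is $\lesssim\alpha_{\mu*\nu_0}(s)\pi(|\nabla f|^2)+s\Osc(f)^2$.
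\end{proof}

All lower bounds involving $A_T$ come from the following lemma.

\begin{lemma}\label{low}
In the setting of Theorem \ref{sharp} there is a constant $C_2=C_2(d,V,L)$ with the following property. Let $|z|=R\ge2$, $T(R)>0$ and $\rho=\rho_T(R)$, and suppose that $\tau=\tau(R,\rho)\ge C_2$. Then $R>L$. Moreover, let $M=M(R,\rho)$, let $f$ be given by Theorem \ref{test}, and let $\nu$ be a probability measure such that, for some $c>0$,
\[
\nu(\{0\})\ge\tfrac12,\qquad\nu(\{z\})\ge cT(R),\qquad(\mu*\nu)(|\nabla f|^2)\le M/(c\tau).
\]
Then $\alpha_{\mu*\nu}(c_1T(R))\ge c_1\tau$, with $c_1=c_1(d,\mu,V,c)>0$.
\end{lemma}

\begin{proof}
The function $\tau$ is bounded for bounded $R$, so $R>L$ once $C_2$ is large. For $\pi=\mu*\nu$ we have $\pi(f=0)\ge\frac12\mu(B(0,1/4))$. Hence
\[
\Var_\pi(f)\ge\pi(f=0)\,\pi(f=1)\gtrsim\pi(B(z,1/2)).
\]
If $\rho>1$, then $M=T(R)$ by minimality of $\rho$, and the atom at $z$ gives $\pi(B(z,1/2))\gtrsim M$. If $\rho=1$, then $\tau\lesssim1/k$ by \eqref{tau}, so a large $C_2$ forces $V'(R)=k\le1$. The atom at $0$ then gives
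\[
\pi(B(z,1/2))\gtrsim e^{-V(R+1/2)}\gtrsim e^{-V(R-1)}\asymp M .
\]
Thus $\Var_\pi(f)\ge2c'M$ for some $c'>0$. Since $T(R)\le M$, inserting $f$ in \eqref{wpi} with $s=c'T(R)$ gives $\alpha_\pi(c'T(R))\ge cc'\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
(a) Every $\nu\in\cP_T$ satisfies $\nu(|z|\le L)\ge1/2$. The upper bound thus follows from Theorem \ref{upper}(a) and Remark \ref{free}.

Taking $\nu=\delta_0$ shows that the supremum is at least $\alpha_\mu(s)$. For small $s$ this exceeds a positive constant, as any non-constant test function shows. In $A_T(Cs)$ we therefore need only consider those $R$ with $T(R)\ge Cs$ and $\tau=\tau(R,\rho_T(R))\ge C_2$.

For such an $R$, let $|z|=R$ and $\nu=(1-T(R))\delta_0+T(R)\delta_z\in\cP_T$. We have $T(R)\le\min(1/2,M)$. By \eqref{energy}, Lemma \ref{low} applies. If $C\ge1/c_1$, it gives $\alpha_{\mu*\nu}(s)\ge c_1\tau$.

(b) If $\limsup_{s\to0}\alpha_\mu(s)/A_T(s)>0$, take $\nu=\delta_0$. Otherwise $A_T(s)\to\infty$, and $\Gamma(s)\le2A_T(s)$ for small $s$. Choose $s_n\to0$ and $R_n\ge2$ with
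\[
T(R_n)\ge s_n,\qquad\tau_n:=\tau(R_n,\rho_T(R_n))\ge A_T(s_n)/2\ge C_2 .
\]
Then $R_n\to\infty$. Choose points $z_n$ with $|z_n|=R_n$, and let $M_n,f_n$ be as in Lemma \ref{low}. After passing to a subsequence we may assume that
\begin{gather*}
T(R_{n+1})\le\tfrac12T(R_n),\qquad T(R_{n+1})\|\nabla f_n\|_\infty^2\le M_n/\tau_n,\\
R_{n+1}\ge16R_n,\qquad R_n\sup_{r\ge R_{n+1}/16}V'(r)\le1 .
\end{gather*}
Let $\nu$ give mass $T(R_n)/2$ to each $z_n$ and the remaining mass to $0$. Since $\sum_{j\ge n}T(R_j)/2\le T(R_n)\le1/2$, we have $\nu\in\cP_T$ and $\nu(\{0\})\ge1/2$.

The atoms $z_j$ with $j>n$ contribute at most $M_n/\tau_n$ to $(\mu*\nu)(|\nabla f_n|^2)$. For $j<n$ and $|x|\ge R_n/8$, the last two conditions give $V(|x-z_j|)\ge V(|x|)-1$. By \eqref{energy}, the atoms $0,z_1,\dots,z_n$ therefore contribute $\lesssim M_n/\tau_n$ in total. Lemma \ref{low} yields $\alpha_{\mu*\nu}(c_1s_n)\ge c_1\tau_n\ge c_1\Gamma(s_n)/4$.
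\end{proof}

\begin{proof}[Proof of Proposition \ref{drift}]
For $R_1\le u\le u'$ we have $w(u'\omega)/w(u\omega)\le e^{\Psi(u)-\Psi(u')}$. Hence Lemma \ref{ray} applies with $\phi=1_{[0,N]}$ and $D=D_\psi(N)$. Bounding $|f-\bar f(0)|$ by $\Osc(f)$ for $|x|>N$ gives the first assertion.

Let $\psi>0$. Since $Y$ increases, for $r\le u\le N$ we have
\[
\theta(N)Y(r)u^{d-1}e^{-\Psi(u)}\le(1-\gamma)\psi(u)e^{-(1-\gamma)\Psi(u)} .
\]
Integration gives $\theta(N)Y(r)\int_r^Nu^{d-1}e^{-\Psi}\dd u\le e^{-(1-\gamma)\Psi(r)}$. Since $\Psi$ increases, we also have $\int_{R_1}^ru^{1-d}e^{\Psi}\dd u\le e^{(1-\gamma)\Psi(r)}Y(r)$. The product of these two bounds proves the second assertion.
\end{proof}

\section{Examples}

Here $\asymp$ refers to $s\to0$ or $R\to\infty$, with constants depending on the parameters of the example. We write
\[
\alpha^*(s)=\sup_{\nu\in\cP_T}\alpha_{\mu*\nu}(s),\qquad\Lambda=\log(1/s).
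\]
If $\mu$ has density comparable to $e^{-V(|x|)}$, then \eqref{back} gives $\alpha_\mu(s)\lesssim\sup_{r\le N}V'(r)^{-2}$ whenever $\mu(|x|>N)\le s$. This recovers the known bounds \cite{CGGR}: $\alpha_\mu(s)\lesssim s^{-2/p}$ for the kernel $(1+|x|)^{-d-p}$, and $\alpha_\mu(s)\lesssim1+\Lambda^{2(1-p)/p}$ for the kernel $e^{-|x|^p}$.

\begin{example}\label{ex1}
Let $p,q>0$, let $\mu$ have density comparable to $(1+|x|)^{-d-p}$, and let $T(R)=\min(1,R^{-q})$. Then $\alpha^*(s)$ has the order \eqref{cauchy}. This order is attained, for all small $s$, by the single measure
\[
\nu_*=m_0\delta_0+\tfrac12(1-2^{-q})\sum_{j\ge1}2^{-jq}\delta_{2^je_1}\in\cP_T,
\]
where $e_1$ is a unit vector and $m_0=1-2^{-q-1}$. In particular, the rate $s^{-2/p}$ holds for every $\nu\in\cP_T$ if and only if
\[
q\ge p\quad(d=1),\qquad q>p\quad(d=2),\qquad
q\ge\frac{p(p+2)(p+d)}{p(p+2)+2(p+d)}\quad(d\ge3).
\]
The last threshold is strictly larger than $p$.
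\end{example}

\begin{proof}
Take $V=(d+p)\log(1+r)$. Then $\rho=\rho_T(R)\asymp\max(1,R^{1-q/(d+p)})$ and $k\asymp1/R$, so $k\rho\to0$. By \eqref{orders}, $\tau(R,\rho)$ has order
\[
\rho^{p+1}R\quad(d=1),\qquad\rho^{p+2}\log R\quad(d=2),\qquad\rho^{p+2}\quad(d\ge3).
\]
The order of $A_T(s)$ is obtained by putting $R=s^{-1/q}$. If $q\ge d+p$, both $A_T(s)$ and the second term of \eqref{cauchy} are $O(s^{-2/p})$. In all cases $s^{-2/p}+A_T(s)$ has the order \eqref{cauchy}, and Theorem \ref{sharp}(a) gives the upper bound.

It remains to bound $\alpha_{\mu*\nu_*}$ from below. On $B(-Re_1,R/2)$ the density of $\mu*\nu_*$ is $\asymp R^{-d-p}$. A smooth bump rescaled to this ball has variance $\asymp R^{-p}$ and energy $\lesssim R^{-p-2}$. Hence $\alpha_{\mu*\nu_*}(s)\gtrsim s^{-2/p}$.

Next let $R=2^j$ be large and $z=Re_1$. The function of Theorem \ref{test} vanishes outside $B(z,R/4)$. On that ball, all atoms other than $z$ together contribute $\lesssim R^{-d-p}\asymp e^{-V(|x|)}$ to the density. By \eqref{energy} and Lemma \ref{low},
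\[
\alpha_{\mu*\nu_*}(c_12^{-jq})\ge c_1\tau(2^j,\rho_T(2^j))\qquad\text{whenever }\tau(2^j,\rho_T(2^j))\ge C_2 .
\]
Since $\alpha_{\mu*\nu_*}$ is monotone, it is $\gtrsim A_T(s)$ for all small $s$. The thresholds follow by comparing exponents in \eqref{cauchy}.
\end{proof}

\begin{remark}
If $q<d+p$, the density of $\mu*\nu_*$ has a local maximum in $B(2^je_1,2^{j-2})$ for all large $j$. Indeed, it is $\gtrsim2^{-jq}$ at the centre and $\lesssim2^{-j(d+p)}$ on the boundary. So neither hypothesis of \cite[Theorem 3.1]{CZ} holds.

Formula \eqref{cauchy} is also the exact order of the worst rate under the moment bound $\nu(|z|^q)\le1$. This bound implies $\nu\in\cP_T$, and the measures used for the lower bound in Theorem \ref{sharp}(a) satisfy it.
\end{remark}

In the next example $\nu$ is only required to have tails no heavier than those of $\mu$. The rate $\Lambda^{2(1-p)/p}$ of the kernel survives only on the line.

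\begin{example}
Let $0<p<1$, let $\mu$ have density comparable to $e^{-|x|^p}$, and let $T(R)=\mu(|x|\ge R)$. Then
\[
\alpha^*(s)\asymp
\begin{cases}
\Lambda^{2(1-p)/p},&d=1,\\
\Lambda^{(2-p)/p}\log\Lambda,&d=2,\\
\Lambda^{(d-p)/p}(\log\Lambda)^{-(d-2)/p},&d\ge3.
\end{cases}
\]
\end{example}

\begin{proof}
Take a profile with $V(r)=r^p$ for large $r$. We have $T(R)\asymp R^{d-p}e^{-R^p}$ and $M(R,1)\asymp e^{-R^p}$. So for large $R$ the number $\rho=\rho_T(R)$ exceeds $1$ and satisfies
\[
V(\rho)+\big[R^p-(R-\rho)^p\big]=(d-p)\log R+O(1).
\]
The bracket is non-negative, so $\rho\lesssim(\log R)^{1/p}$, and then the bracket tends to $0$. Therefore $e^{V(\rho)}\asymp R^{d-p}$, $\rho\asymp(\log R)^{1/p}$, $k\asymp R^{p-1}$ and $k\rho\to0$. The largest $R$ with $T(R)\ge s$ has order $\Lambda^{1/p}$. Now apply \eqref{orders} and Theorem \ref{sharp}(a).
\end{proof}

A smaller constant in the exponent of the tail already makes the rate polynomial.

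\begin{example}
Let $p>0$ and $0<\beta<1$. Let $\mu$ have density comparable to $e^{-|x|^p}$, and let $T(R)=\frac12e^{-\beta R^p}$. If $t\in(0,1/2)$ is the solution of $(1-t)^p-t^p=\beta$, then
\[
\alpha^*(s)\asymp s^{-t^p/\beta}\,\Lambda^{\frac{1-p}p+\frac{(p-2)(d-1)}{2p}} .
\]
For the Gaussian kernel, $p=2$, this is $s^{-(1-\beta)^2/(4\beta)}\Lambda^{-1/2}$ in every dimension.
\end{example}

\begin{proof}
For large $R$, $\rho=\rho_T(R)$ solves $(R-\rho)^p-\rho^p=\beta R^p+\log2$. Hence $\rho/R=t+O(R^{-p})$. It follows that $e^{V(\rho)}\asymp e^{t^pR^p}$, $k\asymp R^{p-1}$ and $k\rho\to\infty$. By \eqref{orders},
\[
\tau(R,\rho)\asymp e^{t^pR^p}R^{1-p+(p-2)(d-1)/2}.
\]
Put $\beta R^p=\log(1/(2s))$ and apply Theorem \ref{sharp}(a) with $L=0$.
\end{proof}

For $p=2$ and $d=1$, a related comparison between the tail and the density of $\mu*\nu$ appears in \cite{BJPR}. Our last example uses a background $U\ne V$. It contains the lattice example \cite[Example 4.1]{CZ}, and needs no upper estimate of the density.

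\begin{example}
Let $d=1$, $0<\delta<1$ and $p>0$, and let $\mu$ have density comparable to $e^{-|x|^\delta}$. Suppose that, for some $c,L>0$ and all $x\in\R$, $R>0$,
\[
\nu([x-L,x+L])\ge c(1+|x|)^{-1-p},\qquad\nu(|z|\ge R)\le c^{-1}R^{-p}.
\]
Then $\alpha_{\mu*\nu}(s)\lesssim s^{-2/p}$.
\end{example}

\begin{proof}
Conditions \eqref{pair} and \eqref{minor} hold with $V(r)=r^\delta$ for large $r$, $U=(1+p)\log(1+r)$ and $R_0$ large. Take $T(R)=\min(1,c^{-1}R^{-p})$. Then $e^{V(\rho_T(R))}\lesssim1+T(R)R^{1+p}\lesssim R$ and $1/k\le1+R$. Hence $\tau(R,\rho_T(R))\lesssim R^2$ and $A_T(s)\lesssim s^{-2/p}$. Theorem \ref{upper}(a) completes the proof.
\end{proof}

\end{document}
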